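\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\Lag}{\bar{\mathcal{L}}}

\title{A Short Convergence Proof for Adaptively Synchronized\\ Distributed Primal-Dual Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the global convergence and stability theorem for the adaptively synchronized primal-dual dynamics of Bansode, Kosaraju, Wagh, Pasumarthy and Singh. The proof consists of two estimates. First, the saddle point moves as the coupling weights grow, but the length of its path is controlled by the decrease in the total effective resistance of the network. Second, differentiating the Lagrangian along a trajectory shows that the weights stay bounded. It follows that every trajectory converges to a saddle point and that every equilibrium is stable. No passivity theory, switching analysis, invariance principle or second derivative is used. The accompanying claim of accelerated convergence is shown to be false as stated, and a corrected form is proved.
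\end{abstract}

\section{Introduction}
In consensus-based distributed optimization, the agents of a network minimize the sum of their private costs while communicating only with their neighbors. A standard continuous-time method is the primal-dual dynamics \cite{kose,ahu}, which descends the Lagrangian in the decision variables and ascends it in the multipliers. Its distributed versions couple the agents through a graph Laplacian with constant weights \cite{wangelia,yi}.

Bansode, Kosaraju, Wagh, Pasumarthy and Singh \cite{source} combined this method with adaptive synchronization \cite{delellis,shafi}. In their adaptively synchronized distributed primal-dual dynamics (ADPDD), the weight of an edge grows whenever its two agents differ in position or in velocity. Their main theorem is that the ADPDD converges from every initial condition to a saddle-point solution, and that this solution is asymptotically stable \cite[Propositions 2.5, 2.7, 2.8 and Remark 4]{source}. All numbering and comments below refer to the arXiv version of May 2019.

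Adaptation creates two difficulties that are absent for constant weights. The optimal consensus multiplier depends on the weights, so the target moves. Moreover, the growth rate of the weights is quadratic in the weights themselves, so even escape in finite time has to be excluded. The present work handles each difficulty with one estimate.

\subsection{Relevant literature and contributions}
The argument of \cite{source} is the only earlier one for the ADPDD known to the present author. It uses Krasovskii-type storage functions, as in \cite{feijer}, to study the passivity of three subsystems, one of them switched. It then interconnects them, introduces a further storage function for boundedness, and invokes the hybrid invariance principle of \cite{lygeros}. For the global statement it refers to the proof of \cite[Theorem 5.1]{cmlc}. That argument also leaves gaps. Its equations (23) and (25) omit the time derivative of the Laplacian, and its storage function (37) can increase (Section \ref{ex1}). In addition, the continuity hypothesis of \cite{lygeros} can fail for primal-dual dynamics \cite[Example 3.1]{cmc}. No result of \cite{source} is used here.

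For constant weights, concise proofs combine the distance to a fixed saddle point with an invariance principle or with monotone operator theory \cite{cmc,goebel,hauswirth}. They do not face either of the two difficulties. Adaptive gains driven by the consensus error, without the velocity term, are studied for a different algorithm in \cite{li}.

Several ingredients below are classical. Inequality \eqref{mono} is the usual monotonicity calculation \cite{ahu}, \cite[Lemma 4.1]{cmc}. Tolerating an integrable error in a distance estimate, and then centering the estimate at a cluster point, is the quasi-Fej\'er form of Opial's argument \cite{opial,combettes}. Tracking bounds in terms of the speed of a moving equilibrium appear in \cite{cisneros,saoud}. The monotonicity of effective resistance is Rayleigh's, and its trace formula can be found in \cite{ghosh}. For constant weights, the derivative of the Lagrangian along the flow is the mixed-potential identity of \cite{brayton}. What is added here is the use of the resistance to control the motion of the multiplier, and the proof that the weights stay bounded.

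The contributions and their scope are as follows:
\begin{enumerate}
\item The main theorem is proved in full (Theorem \ref{main}), for all positive gains, with the weights included in the state and without time-scale separation.
\item Three assumptions of \cite{source} are removed: twice differentiability of the cost, Lipschitz continuity of its gradient, and Lipschitz continuity of the adaptation law.
\item The acceleration claim \cite[Proposition 2.11 and Remark 5]{source} is refuted in its stated form (Section \ref{ex2}) and replaced by Proposition \ref{rate}. The separate passivity and $L_2$-gain claims of \cite{source} are not needed and are not addressed.
\end{enumerate}

\subsection{Notations and Preliminaries}\label{prel}
Norms are Euclidean for vectors and spectral for matrices. Let $\mathcal{G}=(\mathcal{N},\mathcal{E})$ be a connected undirected graph on $n\geq2$ agents. For $x=(x_1,\dots,x_n)\in\mathbb{R}^{ln}$ put $e_{iq}=x_i-x_q$. Given edge weights $a=(a_{iq})$, let $L=L(a)$ be the symmetric matrix defined by
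\[
x^TLx=\sum_{\mathcal{E}}a_{iq}\norm{e_{iq}}^2,
\]
where each edge is counted once. This is the matrix written $L\otimes I_l$ in \cite{source}. A vector with $x_1=\dots=x_n$ is a \emph{consensus vector}, and $J$ is the orthogonal projection onto these vectors. For positive weights they form the kernel of $L$. Hence
\begin{equation}\label{M}
M=(L+J)^{-1}\ \text{is positive definite},\qquad LM=I-J .
\end{equation}

For $v\geq0$, let $[u]^+_v=u$ if $v>0$ or $u>0$, and $[u]^+_v=0$ otherwise. For vectors this is applied componentwise. Solutions of differential equations are locally absolutely continuous, and relations involving time derivatives hold almost everywhere. The following local existence theorem is used \cite{henry,cornet}. If $K\subseteq\mathbb{R}^N$ is closed and convex, $F:\mathbb{R}^N\to\mathbb{R}^N$ is continuous, and $\Pi_y$ is the projection onto the tangent cone of $K$ at $y$, then $\dot y=\Pi_yF(y)$ has a local solution in $K$ from every point of $K$. Uniqueness is not needed.

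Sections \ref{problem} and \ref{dynamics} state the problem and the dynamics. Section \ref{estimates} proves the two estimates, and Section \ref{stability} deduces the theorem. Section \ref{accel} treats acceleration, Section \ref{examples} gives two examples, and Section \ref{concl} concludes.

\section{Problem Formulation and main results}
\subsection{Distributed Optimization}\label{problem}
The problem is
\begin{equation}\label{opt}
\min_{x\in\mathbb{R}^{ln}}\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{subject to}\quad x_1=\dots=x_n,\quad g(x)\leq0,
\end{equation}
where $g=(g_1,\dots,g_m)$ lists the inequality constraints of all the agents. The Jacobian of $g$ is denoted by $G$.

\begin{assumption}\label{ass}
The functions $f,g_1,\dots,g_m$ are convex and differentiable, hence continuously differentiable. Some consensus vector satisfies $g(x)<0$ (Slater's condition). For some $\mu>0$ and all $x,y$,
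\[
(x-y)^T(\nabla f(x)-\nabla f(y))\geq\mu\norm{x-y}^2 .
\]
\end{assumption}

This assumption is in force throughout. It gives \eqref{opt} a unique minimizer $x^*$. For positive weights $a$, the augmented Lagrangian is
\[
\Lag_a(x,\alpha,\theta)=f(x)+\alpha^TLx+\theta^Tg(x)+\tfrac12x^TLx,\qquad\theta\geq0 .
\]
The factor $\frac12$ matches the dynamics (15)--(17) of \cite{source} and does not affect the saddle points. By Slater's condition, saddle points exist \cite[Chapter 5]{boyd}. They are the triples $(x^*,\alpha^*,\theta^*)$ that satisfy the Karush-Kuhn-Tucker conditions
\begin{equation}\label{kkt}
\nabla f(x^*)+L(a)\alpha^*+G(x^*)^T\theta^*=0,\qquad\theta^*\geq0,\qquad\theta^{*T}g(x^*)=0 .
\end{equation}

\subsection{Adaptively Synchronized Distributed Primal-dual dynamics}\label{dynamics}
Write $z=(x,\alpha,\theta)$ and fix gains $d_{iq}>0$. The ADPDD is
\begin{equation}\label{dyn}
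\begin{aligned}
\dot x&=-\nabla f(x)-Lx-L\alpha-G(x)^T\theta, &\qquad \dot\alpha&=Lx,\\
\dot a_{iq}&=d_{iq}\big(\norm{e_{iq}}^2+\norm{\dot e_{iq}}^2\big), & \dot\theta&=[g(x)]^+_\theta,
\end{aligned}
\end{equation}
with $L=L(a(t))$ everywhere, $\theta(0)\geq0$ and $a_{iq}(0)>0$. The weights are nondecreasing, so they remain positive. The equilibria are exactly the pairs $(z^*,a^*)$ in which $z^*$ is a saddle point of $\Lag_{a^*}$.

Once the formula for $\dot x$ is substituted into $\dot e_{iq}$, the system is the projection of a continuous vector field on the set $\{\theta\geq0\}$. Local solutions therefore exist. In what follows, $(z,a)$ is any solution and $[0,T)$ is its maximal interval, with $T\leq\infty$.

\subsection{Two estimates for the ADPDD}\label{estimates}
Fix any equilibrium $(z^*,a^*)$ as a reference. Its weights need not be related to $a(0)$. Define
\[
w=(L(a^*)+J)\alpha^*,\qquad\beta(a)=M(a)w,\qquad R(a)=\norm{w}\operatorname{tr}M(a).
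\]
Then $\beta(a^*)=\alpha^*$, and by \eqref{M} the vector $L(a)\beta(a)$ does not depend on $a$. Thus
\[
\hat z=(x^*,\beta(a),\theta^*)
\]
satisfies \eqref{kkt} for every $a$. Up to scaling and an additive constant, $R$ is the total effective resistance of the network with conductances $a_{iq}$. Along the solution, put
\[
r=\norm{z-\hat z},\qquad Q=x^TLx,\qquad D=\mu\norm{x-x^*}^2+Q-\theta^Tg(x^*).
\]
Each of the three terms of $D$ is nonnegative.

\subsubsection{Distance plus resistance does not increase}
\begin{proposition}\label{first}
The function $R$ is nonincreasing along the solution, and for $0\leq t_0\leq t<T$,
\begin{equation}\label{E1}
r(t)^2+2\int_{t_0}^tD\,d\tau\leq\big(r(t_0)+R(t_0)-R(t)\big)^2 .
\end{equation}
In particular, $\int_0^TD\,d\tau<\infty$ and $\norm{z}\leq r(0)+R(0)+\norm{x^*}+\norm{\theta^*}$.
\end{proposition}
\begin{proof}
Since $\dot L$ is positive semidefinite, so is $-\dot M=M\dot LM$. The norm of such a matrix is at most its trace. Hence $\norm{\dot\beta}\leq-\dot R$, and likewise $\norm{\beta}\leq R$.

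Next, $(\theta-\theta^*)^T\dot\theta\leq(\theta-\theta^*)^Tg(x)$, because $\dot\theta_j\neq g_j(x)$ only when $\theta_j=\dot\theta_j=0>g_j(x)$. Using $Lx^*=0$ and \eqref{kkt} for $\hat z$ gives
\begin{align}
(z-\hat z)^T\dot z&\leq-(x-x^*)^T(\nabla f(x)-\nabla f(x^*))-Q\nonumber\\
&\quad+\theta^T\big[g(x)+G(x)(x^*-x)\big]-\theta^{*T}\big[g(x)-G(x^*)(x-x^*)\big]\leq-D .\label{mono}
\end{align}
The last step holds because, by convexity, the first bracket is at most $g(x^*)$ and the second is at least $g(x^*)$. Therefore $r\dot r\leq-D+r\norm{\dot\beta}\leq-D-r\dot R$.

On $[t_0,t]$ let $\rho=r+R-R(t)$, so that $\rho\geq r$ and $r\dot\rho\leq-D$. This gives $\dot\rho\leq0$ where $r>0$. Where $r=0$, the function $r$ has a minimum, so $\dot\rho=\dot R\leq0$ almost everywhere there too. Hence $\rho\dot\rho\leq r\dot\rho\leq-D$, and integration yields \eqref{E1}. Finally, $\norm{z}\leq r+R+\norm{x^*}+\norm{\theta^*}$, and $r+R$ is nonincreasing.
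\end{proof}

\subsubsection{The Lagrangian controls the growth of the weights}
From now on, $C$ denotes a positive constant that may change from line to line. It depends only on the problem, the graph, the gains and an upper bound for $\norm{z}$. Put
\[
s=1+\sum_{\mathcal{E}}\frac{a_{iq}}{d_{iq}},\qquad U=\Lag_a(x,\alpha,\theta)-f(x^*)-2\theta^Tg(x^*).
\]
Note that $\norm{L}\leq Cs$, and so $\norm{Lx}^2\leq CsQ$.

\begin{proposition}\label{second}
For $0\leq t<T$,
\begin{equation}\label{E2}
\begin{aligned}
s(t)-s(0)+\int_0^t\norm{\dot x}^2d\tau\leq C\Big[&|U(0)|+r(t)^2+r(t)\norm{L(t)x(t)}\\
&+\int_0^t\Big(sD+\sum_{\mathcal{E}}\dot a_{iq}\norm{e_{iq}}\Big)d\tau\Big].
\end{aligned}
\end{equation}
\end{proposition}
\begin{proof}
Since $\dot x=-\nabla_x\Lag_a$, the chain rule gives
\[
\dot U=-\norm{\dot x}^2+\norm{Lx}^2+\dot\theta^T\big(g(x)-2g(x^*)\big)+(\alpha+\tfrac12x)^T\dot Lx .
\]
Each $\dot\theta_j$ is either $0$ or $g_j(x)$, so the third term is at most $\norm{g(x)-g(x^*)}^2\leq CD$. The fourth term equals $\sum_{\mathcal{E}}\dot a_{iq}(\alpha_i-\alpha_q+\frac12e_{iq})^Te_{iq}$. Thus
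\begin{equation}\label{speed}
\norm{\dot x}^2\leq-\dot U+CsD+C\sum_{\mathcal{E}}\dot a_{iq}\norm{e_{iq}} .
\end{equation}
By $\theta^Tg(x^*)\leq0$, convexity in $x$, and \eqref{kkt} for $\hat z$,
\begin{align*}
U&\geq\Lag_a(x,\alpha,\theta)-\Lag_a(x^*,\alpha,\theta)\\
&\geq(x-x^*)^T\big(L(\alpha-\beta)+G(x^*)^T(\theta-\theta^*)\big)\geq-r\norm{Lx}-Cr^2 .
\end{align*}
Integrating \eqref{speed} now bounds $\int_0^t\norm{\dot x}^2d\tau$ by the right side of \eqref{E2}. The bound for $s(t)-s(0)$ follows, because $\dot s\leq C(D+\norm{\dot x}^2)$.
\end{proof}

\subsection{Stability analysis of the ADPDD}\label{stability}
\begin{proposition}\label{bounded}
The weights are bounded, $T=\infty$, and $\int_0^\infty\norm{\dot x}^2d\tau<\infty$.
\end{proposition}
\begin{proof}
Suppose that $s(t)\to\infty$ as $t\uparrow T$. Since $s$ is nondecreasing and $D$ is integrable, dominated convergence gives
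\begin{equation}\label{small}
\int_0^ts^kD\,d\tau=o\big(s(t)^k\big),\qquad k=1,2 .
\end{equation}
As $z$ is bounded, \eqref{dyn} gives $\norm{\dot x}\leq Cs$ and then $\norm{\dot L}\leq Cs^2$. Hence $\dot Q=2x^TL\dot x+x^T\dot Lx\leq Cs^2$, and so $\frac{d}{dt}Q^2\leq Cs^2D$. By \eqref{small},
\[
\bar Q(t):=\max_{[0,t]}Q=o(s(t)).
\]
Since $a_{iq}\norm{e_{iq}}^2\leq Q$,
\[
\int_0^t\dot a_{iq}\norm{e_{iq}}\,d\tau\leq\sqrt{\bar Q(t)}\int_0^t\frac{\dot a_{iq}}{\sqrt{a_{iq}}}\,d\tau\leq2\sqrt{\bar Q(t)\,a_{iq}(t)}=o(s(t)).
\]
Also $\norm{Lx}\leq C\sqrt{sQ}=o(s)$, and $r$ is bounded. Thus \eqref{E2} reads $s(t)\leq o(s(t))$, a contradiction.

The whole state is therefore bounded, and so is its derivative. If $T$ were finite, the solution would have a limit at $T$ and could be continued. Hence $T=\infty$. The right side of \eqref{E2} is now bounded, which proves the last claim.
\end{proof}

\begin{proposition}\label{converges}
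The solution converges to an equilibrium.
\end{proposition}
\begin{proof}
The weights are monotone and bounded, so they have a limit $\bar a$. The function $D+\norm{\dot x}^2$ is integrable, so it tends to zero along some sequence $t_k\to\infty$. After passing to a subsequence, $z(t_k)\to\bar z=(\bar x,\bar\alpha,\bar\theta)$. From $D(t_k)\to0$ it follows that $\bar x=x^*$ and $\bar\theta^Tg(x^*)=0$. From $\dot x(t_k)\to0$ follows the first equation of \eqref{kkt}, with weights $\bar a$. Hence $(\bar z,\bar a)$ is an equilibrium.

Take it as the reference in Proposition \ref{first}. Then $\hat z(t)\to\bar z$, so $r(t_k)\to0$, and
\[
\sup_{t\geq t_k}r(t)\leq r(t_k)+R(a(t_k))-R(\bar a)\longrightarrow0 .
\]
Therefore $z(t)\to\bar z$.
\end{proof}

\begin{proposition}\label{stable}
Every equilibrium $(z^*,a^*)$ is Lyapunov stable.
\end{proposition}
\begin{proof}
Take it as the reference. Let the initial state be at distance $\delta\leq\min\{1,\frac12\min_{\mathcal{E}}a^*_{iq}\}$ from it, and put $\sigma(t)=s(t)-s(0)$. In this proof, constants may depend on the equilibrium but not on the solution. This is possible because Proposition \ref{first} bounds $z$ uniformly over these initial states.

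As long as $\sigma\leq1$, the weights stay in a fixed compact set of positive weights, on which $s$ is bounded and $\beta,R$ are Lipschitz. Hence $r(0)\leq C\delta$ and $R(0)-R(t)\leq C\sigma(t)$, and \eqref{E1} gives
\[
\max_{[0,t]}r^2+\int_0^tD\,d\tau\leq C(\delta+\sigma(t))^2 .
\]
As a function of the state, $U$ is continuously differentiable and vanishes at the equilibrium, so $|U(0)|\leq C\delta$. Moreover, $\norm{Lx}\leq Cr$, $\norm{e_{iq}}\leq2r$ and $\int_0^t\dot a_{iq}\,d\tau\leq C\sigma(t)$. Substitution in \eqref{E2} gives a constant $C_1\geq1$ such that
\[
\sigma\leq C_1(\delta+\sigma^2)\qquad\text{whenever }\sigma\leq1 .
\]
Let $0<\varepsilon\leq1/(2C_1)$ and $\delta<\varepsilon/(2C_1)$. The last inequality then excludes the value $\sigma=\varepsilon$. Since $\sigma$ is continuous and starts at $0$, it stays below $\varepsilon$. Consequently $\norm{a-a^*}$, $\norm{\hat z-z^*}$ and $r$ remain at most $C\varepsilon$ for all time.
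\end{proof}

Propositions \ref{first} and \ref{bounded}--\ref{stable} together prove the main theorem.

\begin{theorem}\label{main}
Let $\mathcal{G}$ be connected, let Assumption \ref{ass} hold, and let $d_{iq}>0$. From every initial state with $\theta(0)\geq0$ and positive weights, the ADPDD \eqref{dyn} has a solution. Every maximal solution is defined and bounded on $[0,\infty)$, and
\[
(x(t),\alpha(t),\theta(t),a(t))\longrightarrow(x^*,\bar\alpha,\bar\theta,\bar a),
\]
where $x^*$ is the minimizer of \eqref{opt} and $(x^*,\bar\alpha,\bar\theta)$ is a saddle point of $\Lag_{\bar a}$. Every equilibrium is Lyapunov stable in the full state $(x,\alpha,\theta,a)$.
\end{theorem}

\begin{remark}
This is global asymptotic stability in the pointwise sense that is standard for a continuum of saddle points \cite{cmc,goebel}. No single equilibrium can attract a neighborhood, since adding a consensus vector to $\alpha^*$ gives another equilibrium.
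\end{remark}

\subsection{Accelerated convergence}\label{accel}
The rate analysis of \cite{source} freezes the weights and the dual input $u$, and considers
\begin{equation}\label{frozen}
\dot x=-\nabla f(x)-L(a)x+u .
\end{equation}
Its equilibrium $x_u$ is the unique minimizer of $f(x)+\frac12x^TLx-u^Tx$. Let $\lambda_2(a)$ be the algebraic connectivity, that is, the minimum of $v^TL(a)v$ over unit vectors with $Jv=0$. The decay exponent claimed in \cite{source} is the smallest eigenvalue of the Hessian of $f$ plus $\lambda_2(a)$. This fails because $L$ vanishes on consensus vectors (Section \ref{ex2}).

For the correct statement, let $H$ be any symmetric positive definite matrix with
\[
(x-y)^T(\nabla f(x)-\nabla f(y))\geq(x-y)^TH(x-y)\qquad\text{for all }x,y.
\]
Examples are $\mu I$ and, for quadratic $f$, the Hessian. Put $\gamma(a)=\lambda_{\min}(H+L(a))$.

\begin{proposition}\label{rate}
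\begin{enumerate}
\item Solutions of \eqref{frozen} satisfy $\norm{x(t)-x_u}\leq e^{-\gamma(a)t}\norm{x(0)-x_u}$. The exponent is sharp if $f$ is quadratic with Hessian $H$.
\item If the $f_i$ are all equal and $u=0$, then the disagreement $v=x-Jx$ in \eqref{frozen} satisfies $\norm{v(t)}\leq e^{-(\mu+\lambda_2(a))t}\norm{v(0)}$.
\item Along \eqref{dyn}, both $\lambda_2(a(t))$ and $\gamma(a(t))$ are nondecreasing. If every weight has increased by time $t$, then $\lambda_2(a(t))>\lambda_2(a(0))$. In that case $\gamma(a(t))>\gamma(a(0))$ if and only if the lowest eigenspace of $H+L(a(0))$ contains no nonzero consensus vector.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first claim, $y=x-x_u$ satisfies $y^T\dot y\leq-y^T(H+L)y\leq-\gamma\norm{y}^2$. In the quadratic case, equality holds along a lowest eigenvector.

For the second, $\nabla f(Jx)$ is a consensus vector and is therefore orthogonal to $v$. Hence
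\[
v^T\dot v=-v^T(\nabla f(x)-\nabla f(Jx))-v^TLv\leq-(\mu+\lambda_2)\norm{v}^2 .
\]

For the third, $L(a(t))-L(a(t_0))$ is positive semidefinite for $t\geq t_0$. If all the weights have increased, its kernel is the consensus subspace. This gives the monotonicity and the claim about $\lambda_2$. If all the weights have increased but $\gamma(a(t))=\gamma(a(0))$, then a unit minimizer of $y^T(H+L(a(t)))y$ must lie in that kernel and must also minimize $y^T(H+L(a(0)))y$. Conversely, a consensus vector has the same Rayleigh quotient for all weights, so one in the lowest eigenspace prevents $\gamma$ from increasing.
\end{proof}

\section{Examples}\label{examples}
Both examples have two agents, $l=1$, one edge with weight $a$ and gain $d$, and no inequality constraints.

\subsection{Example 1: a fixed saddle point does not suffice}\label{ex1}
Let $b=(1,-1)^T$ and $f(x)=\frac12\norm{x-b}^2$. For the weight $a^*$, the saddle points are $x^*=0$ and $\alpha^*=b/(2a^*)$, up to a consensus vector in $\alpha^*$. Consider the state
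\[
a\neq a^*,\qquad x=\varepsilon b,\qquad\alpha=\frac{1-\varepsilon-2a\varepsilon}{2a}\,b .
\]
There $\dot x=0$, $\dot\alpha=2a\varepsilon b$ and $\dot a=4d\varepsilon^2$. For any continuously differentiable $W$,
\[
\frac{d}{dt}\Big(\tfrac12\norm{z-z^*}^2+W(a)\Big)=2\varepsilon\Big(1-\frac{a}{a^*}\Big)+O(\varepsilon^2),
\]
which is positive for small $\varepsilon$ of the appropriate sign. Thus no function of this form is nonincreasing along all trajectories. This includes the storage function (37) of \cite{source}, and it explains why Proposition \ref{first} uses a moving saddle point.

\subsection{Example 2: adaptation need not accelerate convergence}\label{ex2}
Let $f(x)=\frac12\norm{x}^2$, $x(0)=(1,0)^T$ and $a(0)=1$. Then $x^*=0$ and $\dot a(0)>0$, so $\lambda_2(a(t))>\lambda_2(a(0))$ for all $t>0$. However, $JL=0$ gives $Jx(t)=e^{-t}Jx(0)$, and hence
\[
\norm{x(t)-x^*}\geq e^{-t}/\sqrt2 .
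\]
This holds both for \eqref{dyn} and for \eqref{frozen} with $u=0$ and any weight. The exponent $1+\lambda_2(a)$ is therefore impossible.

For the non-adaptive primal-dual dynamics with $a\equiv1$, the disagreement obeys $\ddot e_{12}+3\dot e_{12}+4e_{12}=0$ and decays with exponent $3/2$. That dynamics already converges with exponent $1$, and no choice of the gain improves on it.

\section{Conclusions}\label{concl}
Global convergence and stability of the ADPDD follow from two first-order estimates. The distance to a moving saddle point, plus a multiple of the total effective resistance, never increases. The derivative of the Lagrangian then rules out unbounded weights. Growth of the weights never lowers the exponent $\gamma$ of the frozen primal dynamics, and Proposition \ref{rate} says when it raises it. A strict improvement of the convergence exponent does not hold in general.

\end{document}
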